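# Sharp Rates for Asymptotic Log-Det Rank Minimization without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

As the smoothing parameter $\gamma$ tends to zero, global minimizers of the log-det objective on an affine set are known to approach the variety of matrices of rank at most $r^*$, the least feasible rank. They may diverge while doing so. We prove that on every affine set their squared distance to that variety is at most $(r^*-1+o(1))\gamma$, and that the constant $r^*-1$ is optimal. For every measurement operator, including every sampling pattern, and almost every ground truth of any given rank, the minimizers are moreover bounded and lie within $O(\gamma)$ of the rank minimizers with the least product of nonzero singular values. This rate is optimal as well. Finally, for almost all measurements we determine the limits of all stationary points, again with a linear rate.

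**Keywords:** affine rank minimization, log-det function, convergence rates, matrix completion, semialgebraic geometry

## 1. Introduction

Let $\mathcal L:\mathbb R^{n\times m}\to\mathbb R^\ell$, $n\le m$, be linear and surjective, and let $y\neq0$. Affine rank minimization asks for a matrix in $\mathcal L^{-1}(y)$ whose rank equals
$$r^*:=\min\{\operatorname{rank}(X)\mid \mathcal L(X)=y\}.$$
The log-det approach (Fazel et al., 2003; Mohan and Fazel, 2012) instead minimizes
$$f_\gamma(X):=\log\det(XX^T+\gamma I)$$
on $\mathcal L^{-1}(y)$ and lets $\gamma\searrow0$. We write $\mathcal G^*_\gamma$ for the set of global minimizers and $\mathcal S^*_\gamma$ for the set of stationary points.

### 1.1 Known Behavior of Asymptotic Minimizers

Let $\operatorname{vol}(A)$ be the product of the nonzero singular values of $A$. Let $c^*$ be its infimum over the rank-$r^*$ matrices in $\mathcal L^{-1}(y)$, and let $\mathcal M^*=\mathcal M^*(y)$ be the possibly empty set of those that attain it. For $X_\gamma\in\mathcal G^*_\gamma$, Krämer (2025, Theorem 1) proves
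$$\sigma_{r^*+1}(X_\gamma)\to0,\qquad \limsup_{\gamma\searrow0}\prod_{j\le r^*}\sigma_j(X_\gamma)\le c^*.$$
That theorem also shows that accumulation points lie in $\mathcal M^*$ and that $\sigma_{r^*}\to0$ along divergent sequences.

An earlier version gives $\sigma_{r^*+1}(X_\gamma)^2=O(\gamma)$, but only for convergent sequences (Krämer, 2021, Theorem 2.4). The conditions on $\mathcal L$ used to ensure boundedness and convergence are restricted isometry properties (Krämer, 2025, Corollaries 2 and 3), which fail for matrix completion.

### 1.2 Contributions

We strengthen these results in three ways.

1. **Every instance.** Without any assumption,
$$\limsup_{\gamma\searrow0}\ \frac1\gamma\sum_{j>r^*}\sigma_j(X_\gamma)^2\le r^*-1,\tag{1}$$
and the limit is $0$ along convergent sequences (Theorem 1). The constant is optimal for every $r^*$, even for the single term $j=r^*+1$ (Theorem 8).
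2. **Every operator and almost every ground truth.** Here $\operatorname{dist}(X_\gamma,\mathcal M^*)=O(\gamma)$ (Theorem 5). We require no isometry, incoherence, uniqueness or minimal number of measurements.
3. **All stationary points.** For almost every $y$, they stay bounded and approach an explicitly described set at rate $O(\gamma)$ (Theorem 10).

### 1.3 Related Approaches

Malek-Mohammadi et al. (2014) study minimizers of other smoothed rank functions under a spherical section property. The rates of Kümmerle and Verdun (2021) and Kümmerle et al. (2026) concern the iterates of reweighted least squares (IRLS) under recovery assumptions. Chen et al. (2025) derive error bounds for rank-constrained affine sets by semialgebraic methods. Generic identifiability is treated by Király et al. (2015) for fixed sampling patterns and by Breiding et al. (2023) for generic operators.

General results on generic quadratic growth, such as those of Drusvyatskiy et al. (2016), perturb the objective by a linear term. Our objective is fixed. We therefore combine an identity specific to the log-det function (Lemma 2) with a continuity theorem of Daniilidis and Pang (2011).

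### 1.4 Organization of the Paper

Section 2 treats global minimizers and Section 3 treats stationary points. The lemmas are proved in Appendix A.

## 2. Asymptotic Minimization

Matrix norms are Frobenius norms, and $A^{+T}$ is the transposed pseudoinverse. Let $V_{\le r}$ be the set of matrices of rank at most $r$, and put
$$e_r(X):=\operatorname{dist}(X,V_{\le r})=\Big(\sum_{j>r}\sigma_j(X)^2\Big)^{1/2}.$$
We use
$$D_\gamma(X):=\det(I+XX^T/\gamma),\quad R_\gamma(X):=\sum_j\frac{\sigma_j(X)^2}{\sigma_j(X)^2+\gamma},\quad G_\gamma(X):=(XX^T+\gamma I)^{-1}X.$$
Then $\log D_\gamma=f_\gamma-n\log\gamma$ and
$$\nabla_X\log D_\gamma=2G_\gamma,\qquad -\gamma\,\partial_\gamma\log D_\gamma(X)=R_\gamma(X)=\langle G_\gamma(X),X\rangle.\tag{2}$$
A feasible $X$ is stationary exactly if $G_\gamma(X)\in\operatorname{image}(\mathcal L^*)$. Minimizers exist because $D_\gamma(X)\ge1+\|X\|^2/\gamma$. Asymptotic statements refer to $\gamma\searrow0$ for a fixed instance and are uniform in $X_\gamma\in\mathcal G^*_\gamma$.

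We need the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections.
- **(S2)** Near $0$, a semialgebraic function of $\gamma>0$ either vanishes or equals $\gamma^\alpha h(\gamma^{1/p})$ with $\alpha\in\mathbb Q$, $p\in\mathbb N$, $h$ analytic and $h(0)\ne0$. In particular, it has a limit in $[-\infty,\infty]$.
- **(S3)** A semialgebraic set $Z\neq\emptyset$ is a finite disjoint union of connected, semialgebraic, analytic manifolds. Both $\overline Z\setminus Z$ and the discontinuity set of a semialgebraic function on $Z$ have dimension less than $\dim Z$. Semialgebraic subsets of $\mathbb R^d$ without interior have dimension less than $d$ and measure zero.
- **(S4)** Let $U\neq\emptyset$ be open. A semialgebraic map on $U\times(0,\gamma_0)$ is $C^1$, with components of constant sign, on $U'\times(0,\gamma_1)$ for some open ball $U'\subset U$ and some $\gamma_1>0$.

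### 2.1 Main Theorem

The next theorem contains (1) and all assertions of Krämer (2025, Theorem 1).

**Theorem 1.** *There are a rational number $\rho\in[1,r^*]$ and $\kappa>0$ with $D_\gamma(X_\gamma)\sim\kappa\gamma^{-\rho}$. With $k:=\lceil\rho\rceil\le r^*$, the following hold.*

*(i) $R_\gamma(X_\gamma)\to\rho$.*

*(ii) $e_k(X_\gamma)^2\le(\rho-1+o(1))\gamma$.*

*(iii) We have $\|X_\gamma\|=O(\gamma^{(1-\rho)/2})$ and*
$$\prod_{j\le k}\sigma_j(X_\gamma)^2\asymp\gamma^{k-\rho},\qquad \prod_{j\le r^*}\sigma_j(X_\gamma)^2\le(\kappa+o(1))\gamma^{r^*-\rho}.$$
*If $\rho=r^*$, then $\kappa\le(c^*)^2$.*

*(iv) If a sequence of minimizers converges to $A$, then $A\in\mathcal M^*$, $\rho=r^*$, $\kappa=(c^*)^2$, and $e_{r^*}(X_\gamma)^2=o(\gamma)$ along it. If $\|X_\gamma\|\to\infty$ along a sequence, then $\sigma_k(X_\gamma)\to0$ along it.*

**Proof** The optimal value $\mu(\gamma):=D_\gamma(X_\gamma)$ is positive and semialgebraic. By (S2), $\mu(\gamma)=\gamma^{-\rho}h(\gamma^{1/p})$ with $\kappa:=h(0)>0$. As $y\ne0$, the value $\sigma_1$ is bounded away from zero on $\mathcal L^{-1}(y)$, so $\rho\ge1$. Comparison with each feasible rank-$r^*$ matrix gives $\limsup\gamma^{r^*}\mu(\gamma)\le(c^*)^2$. Hence $\rho\le r^*$, and $\kappa\le(c^*)^2$ in the case of equality.

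(i) The function $t\mapsto\log D_t(X_\gamma)-\log\mu(t)$ is nonnegative and vanishes at $t=\gamma$. For small $\gamma$ it is differentiable there, so (2) yields
$$R_\gamma(X_\gamma)=-\gamma\mu'(\gamma)/\mu(\gamma)\to\rho.$$

(ii) Put $x_j:=\sigma_j(X_\gamma)^2/\gamma$ and $w_j:=x_j/(1+x_j)$. Since $w_1\to1$, we have $b:=\sum_{j\ge2}w_j\to\rho-1\le k-1$. We may assume $k<n$. Set $x:=x_{k+1}$ and $S:=\sum_{j>k}x_j$. We have $w_j\ge x/(1+x)$ for $j\le k$ and $w_j\ge x_j/(1+x)$ for $j>k$. Therefore
$$(k-1)x+S\le b(1+x).$$
As $S\ge x$, this gives $x\le b/(k-b)=O(1)$. It follows that $S\le b+(b-k+1)x\le\rho-1+o(1)$.

(iii) The upper bounds follow from $\|X_\gamma\|^2\le\gamma\mu(\gamma)$ and $\prod_{j\le s}\sigma_j^2\le\gamma^s\mu(\gamma)$ for every $s$. For the lower bound, write
$$\prod_{j\le k}\sigma_j^2=\gamma^k\mu(\gamma)\,\frac{\prod_{j\le k}w_j}{\prod_{j>k}(1+x_j)}.$$
The denominator is bounded by (ii). The numerator is bounded away from zero, since $nw_k\ge R_\gamma(X_\gamma)-(k-1)\to\rho-k+1>0$.

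(iv) By (ii), a limit $A$ has rank at most $k$, and hence rank $r^*$. Since $\operatorname{vol}(A)>0$, part (iii) forces $\rho=r^*$ and
$$(c^*)^2\le\operatorname{vol}(A)^2\le\kappa\le(c^*)^2.$$
Further, $w_1,\dots,w_{r^*}\to1$, so (i) gives $x_j\to0$ for $j>r^*$.

If instead $\sigma_1\to\infty$, then (iii) gives $\rho>1$, so $k\ge2$. It also gives $\sigma_1\sigma_k^{k-1}=O(1)$. Thus $\sigma_k\to0$. ∎

The proof applies unchanged to any nonempty closed semialgebraic feasible set that does not contain $0$. This covers semidefinite constraints and noise constraints $\|\mathcal L(X)-y\|\le\varepsilon<\|y\|$.

### 2.2 Boundedness and Linear Convergence for Every Operator

Call $A\neq0$ *critical*, with *multiplier* $G\in\operatorname{image}(\mathcal L^*)$, if
$$A^T(G-A^{+T})=0\quad\text{and}\quad(G-A^{+T})A^T=0.\tag{3}$$
Let $\mathcal C_s$ be the semialgebraic set of critical matrices of rank $s$.

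On the manifold of rank-$s$ matrices, $A^{+T}$ is the gradient of $\log\operatorname{vol}$, and (3) says that $G-A^{+T}$ is a normal vector. So (3) is the Lagrange condition for $\log\operatorname{vol}$ with the rank and the measurements fixed. Along a smooth curve in $\mathcal C_s\cap\mathcal L^{-1}(y)$, the derivative of $\log\operatorname{vol}$ is $\langle G,\dot A\rangle=0$. By (S3),
$$\operatorname{vol}\text{ takes finitely many values on }\mathcal C_s\cap\mathcal L^{-1}(y).\tag{4}$$

The first lemma turns a stationary point for $\gamma>0$ into an exactly critical matrix, at the price of changing its measurements. The second allows us to restore them. The third serves to break ties within $\mathcal M^*$.

**Lemma 2.** *Let $X=\sum_j\sigma_ju_jv_j^T$ be a singular value decomposition of $X\in\mathcal S^*_\gamma$, and let $\sigma_s>0$. Then*
$$\widehat X:=\sum_{j\le s}(\sigma_j+\gamma/\sigma_j)u_jv_j^T$$
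*lies in $\mathcal C_s$ with multiplier $G_\gamma(X)$, and $\|\widehat X-X\|\le\sqrt s\,\gamma/\sigma_s+e_s(X)$.*

**Lemma 3.** *For every nonempty semialgebraic $Z\subset\mathbb R^{n\times m}$, there is a semialgebraic set $\mathcal E_Z$ with $\dim\mathcal E_Z<\dim\mathcal L(Z)$ and the following property. For $y\notin\mathcal E_Z$ and $M>0$, there are $C,\delta>0$ such that*
$$\operatorname{dist}(X,Z\cap\mathcal L^{-1}(y))\le C\|\mathcal L(X)-y\|$$
*whenever $X\in Z$, $\|X\|\le M$ and $\|\mathcal L(X)-y\|\le\delta$.*

**Lemma 4.** *For all $B,H\in\mathbb R^{n\times m}$,*
$$\log D_\gamma(H+B)\le\log D_\gamma(H)+\Theta_\gamma(B),\qquad \Theta_\gamma(B):=2\sum_j\operatorname{arsinh}\frac{\sigma_j(B)}{2\sqrt\gamma}.$$

We write $\mathcal Y_r:=\mathcal L(V_{\le r})$ and set $\mathcal E_\emptyset:=\emptyset$.

**Theorem 5.** *Let $\mathcal L$ be arbitrary and $1\le r\le n$. There is a semialgebraic set $\mathcal E$ with $\dim\mathcal E<\dim\mathcal Y_r$ such that the following hold for all $y\in\mathcal Y_r\setminus\mathcal E$.*

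*(i) The set $\mathcal M^*$ is nonempty and compact, and $\operatorname{dist}(X_\gamma,\mathcal M^*)=O(\gamma)$.*

*(ii) Every accumulation point of minimizers minimizes $\|A^+\|$ over $A\in\mathcal M^*$.*

*In particular, both hold for $y=\mathcal L(PQ)$ and almost all $(P,Q)\in\mathbb R^{n\times r}\times\mathbb R^{r\times m}$.*

**Proof** *The exceptional set.* Every matrix $X$ satisfies
$$\operatorname{dist}(\mathcal L(X),\mathcal Y_{s-1})\le\sqrt n\,\|\mathcal L\|\,\sigma_s(X).\tag{5}$$
Let $y'\in\mathcal Y_s\setminus\overline{\mathcal Y_{s-1}}$. The least feasible rank for $y'$ is $s$. By (5), $\operatorname{vol}$ is continuous and coercive on the closed set $V_{\le s}\cap\mathcal L^{-1}(y')$. So $\mathcal M^*(y')$ is nonempty and compact, and
$$\pi_s(y'):=\min_{A\in\mathcal M^*(y')}\|A^+\|^2$$
defines a semialgebraic function on $\mathcal Y_s\setminus\overline{\mathcal Y_{s-1}}$.

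Let $\mathcal E$ consist of $0$ and, for all $1\le s\le r$, the sets $\overline{\mathcal Y_s}\setminus\mathcal Y_s$, $\mathcal E_{V_{\le s}}$, $\mathcal E_{\mathcal C_s}$ and the discontinuities of $\pi_s$. Then $\dim\mathcal E<\dim\mathcal Y_r$.

Fix $y\in\mathcal Y_r\setminus\mathcal E$ and put $s:=r^*\le r$. Then $y\notin\overline{\mathcal Y_{s-1}}$. By (5), there is $a>0$ with $\sigma_s\ge a$ on $\mathcal L^{-1}(y')$ for all $y'$ near $y$. By Theorem 1(iv), the minimizers $X=X_\gamma=\sum_j\sigma_ju_jv_j^T$ stay bounded. By Theorem 1(ii), $e:=e_s(X)\to0$.

*The trailing singular values.* Apply Lemma 3, with $Z=V_{\le s}$, to the rank-$s$ truncation of $X$. This gives a feasible rank-$s$ matrix $A$ with $\|A-X\|\le Ce$. The function $\log(\sigma^2+\gamma)$ is $2/a$-Lipschitz for $\sigma\ge a$, so minimality of $X$ implies
$$\log(1+e^2/\gamma)\le\sum_{j>s}\log(1+\sigma_j^2/\gamma)\le\sum_{j\le s}\log\frac{\sigma_j(A)^2+\gamma}{\sigma_j^2+\gamma}\le\frac{2sC}{a}\,e.$$
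As $e\to0$, exponentiation gives $e^2/\gamma=O(e)$. Thus $e=O(\gamma)$.

*Part (i).* Lemma 2 now gives $\widehat X\in\mathcal C_s$ with $\|\widehat X-X\|=O(\gamma)$. Lemma 3, with $Z=\mathcal C_s$, then gives $A_\gamma\in\mathcal C_s\cap\mathcal L^{-1}(y)$ with $\|A_\gamma-X\|=O(\gamma)$. By Theorem 1(iii),
$$c^*\le\operatorname{vol}(A_\gamma)\le c^*+o(1).$$
By (4), $\operatorname{vol}(A_\gamma)=c^*$ for small $\gamma$. Hence $A_\gamma\in\mathcal M^*$.

*Part (ii).* For $\gamma<a^2$, put $B:=\sum_{j\le s}(\sigma_j-\gamma/\sigma_j)u_jv_j^T$ and $H:=X-B$. For this pair Lemma 4 is an equality:
$$\log D_\gamma(X)-\log D_\gamma(H)=\sum_{j\le s}\log(\sigma_j^2/\gamma)=\Theta_\gamma(B).$$
Let $y':=\mathcal L(B)$, which tends to $y$, and let $B'\in\mathcal M^*(y')$ attain $\pi_s(y')$. The matrix $H+B'$ is feasible for $y$. Minimality of $X$ and Lemma 4 therefore give $\Theta_\gamma(B)\le\Theta_\gamma(B')$.

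Uniformly over rank-$s$ matrices $Y$ with $\sigma_s(Y)\ge a$, we have
$$\Theta_\gamma(Y)=\log(\operatorname{vol}(Y)^2/\gamma^s)+2\gamma\|Y^+\|^2+O(\gamma^2).$$
Since $\operatorname{vol}(B)\ge\operatorname{vol}(B')$, it follows that $\|B^+\|^2\le\pi_s(y')+O(\gamma)$. If $X\to A$ along a sequence, then $B\to A$ and $B^+\to A^+$. Continuity of $\pi_s$ at $y$ gives $\|A^+\|^2\le\pi_s(y)$.

*Almost all factors.* The polynomial map $(P,Q)\mapsto\mathcal L(PQ)$ has image $\mathcal Y_r$. Its Jacobian thus has rank $\dim\mathcal Y_r$ on a dense open set. So the preimage of $\mathcal E$ has no interior, and it has measure zero by (S3). ∎

On $\mathcal M^*$, the sum of the squared minors of order $r^*-1$ equals $(c^*)^2\|A^+\|^2$. Krämer (2021, Section 2.3) conjectured that limits almost always minimize these sums successively for the orders $r^*-1,r^*-2,\dots,1$. Part (ii) confirms the first step. We make no claim about the later ones.

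**Example 6.** The rate in (i) is optimal. As in Krämer (2025, Example 15), observe the off-diagonal entries of a $2\times2$ matrix, now with any values satisfying $y_1y_2\ne0$. For diagonal entries $a,b$,
$$\exp f_\gamma=(ab-y_1y_2)^2+\gamma(a^2+b^2+\|y\|^2)+\gamma^2.$$
For $\gamma<|y_1y_2|$, the minimizers satisfy $a^2=b^2=|y_1y_2|-\gamma$ and $|\det X_\gamma|=\gamma$. Hence $\operatorname{dist}(X_\gamma,\mathcal M^*)\ge\sigma_2(X_\gamma)\asymp\gamma$.

### 2.3 Minimizers at Infinity and Optimality of the Constant

Fix integers $1\le q<N$ and put $\alpha:=N/q-1$. Consider the Toeplitz matrices
$$T=(t_{i-j})_{i,j=1}^N\quad\text{with}\quad t_{q-1}=1,$$
where all other $t_i$ are free. Write $\tau_j:=\sigma_j(T)$. Let $b:=(t_{-1},\dots,t_{1-N})$ be the row vector of the values above the diagonal, and put $\beta:=\|b\|^2$.

**Lemma 7.** *With $K:=2(2N+1)^N$ and $z:=\max(\beta,\gamma)$,*
$$D_\gamma(T)\ge\frac{z^{-\alpha}}{K\gamma}\cdot\frac{1+\tau_2^2/\gamma}{1+\tau_2^2/z}.$$

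**Theorem 8.** *Let $r\ge2$ be an integer.*

*(i) Every rational $\rho\in(1,r]$ occurs in Theorem 1 for an instance with $r^*=r$.*

*(ii) Let $\delta\in(0,1)$, and let $a_1\ge\dots\ge a_d>0$ satisfy $\sum_ia_i/(1+a_i)=r-1$. There is an instance with $r^*=r$ and $\mathcal M^*\ne\emptyset$ for which $\|X_\gamma\|\asymp\gamma^{(1-r)/2}$ and, for all small $\gamma$,*
$$\sigma_{i+1}(X_\gamma)^2\ge(1-\delta)a_i\gamma,\qquad i=1,\dots,d.$$

*In particular, $d=r$ and $a_i=r-1$ give $\sigma_{r^*+1}(X_\gamma)^2\ge(1-\delta)(r^*-1)\gamma$.*

**Proof** For $\eta\in(0,1]$ and $a_1,\dots,a_d>0$, the block diagonal matrices
$$X=T\oplus\sqrt{\eta a_1}\,b\oplus\dots\oplus\sqrt{\eta a_d}\,b$$
form an affine set that does not contain $0$. We take it as $\mathcal L^{-1}(y)$.

If $b\ne0$, the rank is at least $d+1$. Equality holds for $t_i=\xi^{q-1-i}$ with $\xi\neq0$, for which $T$ has rank one. If $b=0$, the rank is $N-i$, where $i\le q-1$ is the first index with $t_i\neq0$. Hence
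$$r^*=1+\min(d,N-q).$$

Put
$$u:=\eta\beta/\gamma,\qquad Q(u):=\prod_i(1+a_iu),\qquad F:=\gamma^{1+\alpha}\eta^{-\alpha}D_\gamma(X).$$
As $D_\gamma(X)=D_\gamma(T)Q(u)$, Lemma 7 gives
$$F\ge\frac{Q(u)}{K\max(u,\eta)^\alpha}\cdot\frac{1+\tau_2^2/\gamma}{1+\tau_2^2/z},\tag{6}$$
where the last factor is at least one. For the rank-one choice of $T$ with $\xi^{2q}=\gamma/\eta$, we have $u\to1$ and $\tau_1^2\sim(\eta/\gamma)^\alpha$. So for fixed $\eta$, minimizers satisfy
$$F\le Q(1)+o(1).\tag{7}$$

(i) Choose $N/q=\rho$ with $N-q\ge r-1$, and take $d=r-1$ and $\eta=a_i=1$. Then $r^*=r$. Since $\alpha\le d$, (6) gives $F\ge1/K$. Together with (7), this shows $D_\gamma(X_\gamma)\asymp\gamma^{-\rho}$.

(ii) Take $q=1$ and $N=r$, so that $\alpha=r-1$. The hypothesis forces $d\ge r$. Thus $r^*=r$, and the rank minimizers are the matrices with $b=0$. All have volume one, so $\mathcal M^*\neq\emptyset$.

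Let $\psi(u):=u^{-\alpha}Q(u)$. The function $\log\psi$ is strictly convex in $\log u$, and by hypothesis its derivative vanishes at $u=1$. So $\psi$ has its unique minimum there and tends to infinity at $0$ and $\infty$.

Let $\eta^{-\alpha}>2K\psi(1)$. Consider a minimizer, with $\gamma$ so small that $F\le2\psi(1)$. Then (6) excludes $u\le\eta$. Hence $z=\beta$, and with $\theta:=\tau_2^2/\beta$ we obtain
$$\psi(u)\le2K\psi(1),\qquad 1+\theta u/\eta\le2K(1+\theta).$$
The first bound confines $u$ to an interval $[u_-,u_+]\subset(0,\infty)$ independent of $\eta$. For small $\eta$, the second then gives
$$\theta\le\theta_\eta:=\frac{2K}{u_-/\eta-2K},$$
and $\theta_\eta\to0$ as $\eta\to0$. For fixed $\eta$ we have $\beta\asymp\gamma$, so $\tau_2\to0$.

Let $Y$ be a best rank-one approximation of $T$. Its entries differ from those of $T$ by at most $\tau_2$. Like every rank-one matrix, it satisfies $Y_{N1}\prod_{i<N}Y_{i,i+1}=\prod_iY_{ii}$. Therefore
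$$\tau_1(\sqrt\beta+\tau_2)^{\alpha}\ge(1-\tau_2)^N.\tag{8}$$
Inserting this into $D_\gamma(T)\ge\tau_1^2/\gamma$ and using (7) yields
$$\psi(u)\le(1+o(1))(1+\sqrt{\theta_\eta})^{2\alpha}\psi(1).$$
For a sufficiently small fixed $\eta$, this forces $u\ge1-\delta$ for all small $\gamma$.

The singular values of $X_\gamma$ include $\tau_1\ge1$ and the $d$ numbers $\sqrt{a_iu\gamma}$, which proves the stated bounds on $\sigma_{i+1}$. The norm is bounded below by (8) and above by Theorem 1(iii). ∎

Thus minimizers can diverge at the fastest rate allowed by Theorem 1 even when the infimum $c^*$ is attained.

## 3. Asymptotics of Stationary Points

Numerical methods in general only reach stationary points. For fixed $\gamma$, the set $\mathcal S^*_\gamma$ is compact: it is closed, $f_\gamma$ is coercive, and $f_\gamma$ takes finitely many values on it by (S3). The next lemma lets us control the multipliers as $\gamma\searrow0$. It is in the spirit of the asymptotic Sard theorem of Kurdyka et al. (2000).

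**Lemma 9.** *Let $U\subset\mathbb R^d$ be nonempty and open, and let $g:U\times(0,\gamma_0)\to(0,\infty)$ be semialgebraic and $C^1$. Then $\|\nabla_\theta\log g(\theta,\gamma)\|$ cannot tend to infinity as $\gamma\searrow0$ for all $\theta\in U$.*

Write $\mathcal C(y):=\bigcup_{s\ge1}\mathcal C_s\cap\mathcal L^{-1}(y)$.

**Theorem 10.** *Let $\mathcal L$ be arbitrary. For every $y$ outside a semialgebraic set of dimension less than $\ell$, there is $C$ such that, for all small $\gamma$ and all $X\in\mathcal S^*_\gamma$,*
$$\|X\|\le C,\qquad \sigma_j(X)\notin(C\gamma,1/C)\ \text{ for all }j,\qquad \operatorname{dist}(X,\mathcal C(y))\le C\gamma.$$
*The accumulation points of stationary points as $\gamma\searrow0$ are exactly the elements of $\mathcal C(y)$. Each is the value at $0$ of an analytic curve with $X(\gamma)\in\mathcal S^*_\gamma$ for small $\gamma>0$.*

**Proof** *Bounded multipliers.* Consider the semialgebraic set of all $y$ with $\max_{X\in\mathcal S^*_\gamma}\|G_\gamma(X)\|\to\infty$, and suppose it has interior. By (S1) and (S4), we can select maximizers $X(y,\gamma)$ that are semialgebraic and $C^1$ on $U\times(0,\gamma_0)$, for an open ball $U$ in that set.

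Write $G_\gamma(X)=\mathcal L^*\lambda$. Differentiating $\mathcal L(X(y,\gamma))=y$ and using (2) gives
$$\nabla_y\log D_\gamma(X(y,\gamma))=2\lambda.$$
This contradicts Lemma 9. We discard this lower-dimensional set, the point $0$ and all sets $\mathcal E_{\mathcal C_s}$. For each remaining $y$, (S2) gives $M$ with $\|G_\gamma\|\le M$ on $\mathcal S^*_\gamma$ for small $\gamma$.

*The spectral gap.* From $\sigma_j/(\sigma_j^2+\gamma)\le M$, we get
$$\sigma_j\ge\frac1{2M}\ \text{ if }\sigma_j^2\ge\gamma,\qquad \sigma_j\le2M\gamma\ \text{ otherwise}.\tag{9}$$
Let $s$ count the singular values of the first kind. As $y\ne0$, we have $s\ge1$ for small $\gamma$.

*Boundedness.* Select a semialgebraic curve $X(\gamma)\in\mathcal S^*_\gamma$ of maximal norm. Near $0$ it is $C^1$ and $s$ is constant along it. Its derivative lies in $\operatorname{kernel}(\mathcal L)$ and is thus orthogonal to $G_\gamma(X(\gamma))$. By (2) and (9),
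$$-\gamma\frac{d}{d\gamma}\log D_\gamma(X(\gamma))=R_\gamma(X(\gamma))\to s.$$
By (S2), $D_\gamma(X(\gamma))\asymp\gamma^{-s}$. Hence $\prod_{j\le s}\sigma_j$ is bounded. Each factor is at least $1/(2M)$, so $\sigma_1$ is bounded.

*Rate and limits.* For any $X\in\mathcal S^*_\gamma$, Lemma 2 and (9) give $\widehat X\in\mathcal C_s$ with $\|\widehat X-X\|=O(\gamma)$. Lemma 3 then gives the distance bound.

If stationary points converge to $A$, pass to a subsequence along which $s$ is constant and the multipliers converge. By (9), $A$ has rank $s$. So (3) passes from $\widehat X$ to the limit, and $A\in\mathcal C(y)$.

*The converse.* For each $s$, partition the set of pairs $(A,G)$, where $A\in\mathcal C_s$ has multiplier $G$, into analytic manifolds by (S3). We also discard the critical values of the map $(A,G)\mapsto\mathcal L(A)\in\mathbb R^\ell$ on each of these manifolds. By Sard's theorem they form a semialgebraic set of dimension less than $\ell$.

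Let $\varphi(z):=2/(1+\sqrt{1-4z})$, so that $\varphi=1+z\varphi^2$. Near $\gamma=0$, define the analytic map
$$\Xi(A,G,\gamma):=A+\gamma\,\varphi(\gamma GG^T)(G-2A^{+T}).$$
By (3), there are orthonormal systems with $G=\sum_jg_ju_jv_j^T$ and $A=\sum_{j\le s}g_j^{-1}u_jv_j^T$. Then $\Xi=\sum_jx_ju_jv_j^T$, where
$$x_j=g_j^{-1}-\gamma g_j\varphi(\gamma g_j^2)\quad(j\le s),\qquad x_j=\gamma g_j\varphi(\gamma g_j^2)\quad(j>s).$$
Both expressions solve $g_j(x^2+\gamma)=x$. Hence $G_\gamma(\Xi)=G\in\operatorname{image}(\mathcal L^*)$ for $\gamma>0$.

Now let $A_0\in\mathcal C(y)$ have multiplier $G_0$. On the manifold containing $(A_0,G_0)$, the map $\mathcal L\circ\Xi(\cdot,\cdot,0)$ is a submersion at that point. The implicit function theorem gives an analytic curve $(A(\gamma),G(\gamma))$ starting there with $\mathcal L(\Xi(A(\gamma),G(\gamma),\gamma))=y$. Its image under $\Xi$ is the required curve. ∎

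Theorem 10 applies almost surely to measurements perturbed by noise with a density. Exact low-rank measurements may lie in its exceptional set. For Gaussian operators, the following statement covers them.

**Proposition 11.** *Fix any $X^{(\mathrm{true})}\ne0$ and $1\le\ell\le nm$. For almost every $\mathcal L$, with $y=\mathcal L(X^{(\mathrm{true})})$, the sets $\mathcal S^*_\gamma$ stay uniformly bounded as $\gamma\searrow0$. Each accumulation point lies in $\mathcal C(y)\cup\{X^{(\mathrm{true})}\}$.*

**Proof** Almost every $\mathcal L$ is surjective with $y\neq0$. Repeat the first step above with $\mathcal L$ as the parameter, selecting stationary points that maximize $\|G_\gamma(X)\|\,\|X-X^{(\mathrm{true})}\|$.

Differentiating $\mathcal L(X-X^{(\mathrm{true})})=0$ shows that the derivative of $\log D_\gamma(X)$ in a direction $\dot{\mathcal L}$ is $-2\langle\lambda,\dot{\mathcal L}(X-X^{(\mathrm{true})})\rangle$. The gradient therefore has norm $2\|\lambda\|\,\|X-X^{(\mathrm{true})}\|$. By Lemma 9, for almost every $\mathcal L$,
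$$\|G_\gamma(X)\|\,\|X-X^{(\mathrm{true})}\|=O(1)\quad\text{uniformly on }\mathcal S^*_\gamma.$$
For small $\gamma$ we have $\langle G_\gamma(X),X^{(\mathrm{true})}\rangle=R_\gamma(X)\ge1/2$. So the first factor is bounded away from zero, which proves boundedness.

Along a sequence with a limit other than $X^{(\mathrm{true})}$, the multipliers are bounded. Then (9) holds, and the limit lies in $\mathcal C(y)$ as before. ∎

## 4. Conclusions and Outlook

Log-det minimizers approach $V_{\le r^*}$ at rate $\sqrt\gamma$ on every instance, with the optimal constant $\sqrt{r^*-1}$. For every operator and almost every ground truth, they approach actual rank minimizers at the optimal rate $\gamma$. Divergence is thus confined to exceptional data, also in matrix completion.

Our arguments do not say how small $\gamma$ must be for these rates to set in. Nor do they say which element of $\mathcal C(y)$ an algorithm such as IRLS selects.

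## Appendix A. Proofs of the Lemmas

**Proof of Lemma 2** Put $g_j:=\sigma_j/(\sigma_j^2+\gamma)$. Then $G_\gamma(X)=\sum_jg_ju_jv_j^T$ and $\widehat X^{+T}=\sum_{j\le s}g_ju_jv_j^T$. Their difference involves only indices $j>s$, which gives (3). The norm bound is the triangle inequality. ∎

**Proof of Lemma 3** We use the main result of Daniilidis and Pang (2011). It states that a closed-valued semialgebraic set-valued map $S$ on a semialgebraic set $\mathcal Y$ is strictly continuous outside a set of dimension at most $\dim\mathcal Y-1$. Strict continuity at $y$ implies that for each $M$ there is $C$ with $\operatorname{dist}(X,S(y))\le C\|y'-y\|$ for all $y'\in\mathcal Y$ near $y$ and all $X\in S(y')$ with $\|X\|\le M$.

Apply this to $S(y):=\overline{Z\cap\mathcal L^{-1}(y)}$ on $\mathcal Y:=\mathcal L(Z)$, and add $\overline{\mathcal Y}\setminus\mathcal Y$ to the exceptional set. For $y\notin\overline{\mathcal Y}$, the claim is vacuous once $\delta$ is small. ∎

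**Proof of Lemma 4** By scaling, assume $\gamma=1$. Then $D_1(H)$ is the squared product of the $n$ singular values of the block matrix $(I\ \ H)$, and
$$(I\ \ H+B)=(I\ \ H)\,S,\qquad S:=\begin{pmatrix}I&B\\0&I\end{pmatrix}.$$
A singular value decomposition of $B$ splits $S$ into an identity and the blocks $\left(\begin{smallmatrix}1&\sigma_j(B)\\0&1\end{smallmatrix}\right)$. These blocks have singular values $\exp(\pm\operatorname{arsinh}(\sigma_j(B)/2))$. Now apply Horn's inequality $\prod_{j\le n}\sigma_j(MS)\le\prod_{j\le n}\sigma_j(M)\sigma_j(S)$ (Horn and Johnson, 1991, Section 3.3) with $M=(I\ \ H)$. ∎

**Proof of Lemma 7** If $z>1$, the claim follows from $\tau_1\ge1$. So let $z\le1$, and let $T'$ be the lower triangular part of $T$, including the diagonal. We adapt the prediction-error argument for Toeplitz determinants (see Cover and Thomas, 1988).

Let $L_j$ be the leading $j\times j$ block of $T'/\sqrt z$. Put $\Delta_j:=\det(I+L_jL_j^T)$ and $\Delta_0:=1$. By triangularity, $I+L_jL_j^T$ is the leading block of $I+L_{j+1}L_{j+1}^T$. The Schur complement formula gives
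$$\Delta_{j+1}/\Delta_j=\min\{\|x\|^2+\|L_{j+1}^Tx\|^2\mid x\in\mathbb R^{j+1},\ x_{j+1}=1\}.$$
For $x=(x_1,x')$, the last $j$ entries of $L_{j+1}^Tx$ form $L_j^Tx'$. So these ratios are nondecreasing in $j$. As $L_q$ contains the entry $z^{-1/2}$, we obtain
$$D_z(T')=\Delta_N\ge\Delta_q^{N/q}\ge z^{-1-\alpha}.$$

Since $\|T-T'\|^2\le Nz$, we have $1+\sigma_j(T')^2/z\le(2N+1)(1+\tau_j^2/z)$. Therefore $D_z(T)\ge(2N+1)^{-N}z^{-1-\alpha}$. Finally,
$$\frac{D_\gamma(T)}{D_z(T)}=\prod_j\frac{1+\tau_j^2/\gamma}{1+\tau_j^2/z}.$$
Every factor is at least one. The first is at least $z/(2\gamma)$, because $\tau_1^2\ge1\ge z$. Keeping the first two factors proves the claim. ∎

**Proof of Lemma 9** Suppose the contrary. By (S2), each $\theta\in U$ admits an index $i$ and a sign with $\pm\partial_ig/g\to+\infty$. By (S3), one choice works on an open subset. By (S4), we may also assume $\pm\partial_ig/g>0$ on $U'\times(0,\gamma_1)$ for a ball $U'$ in that subset.

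For each $\theta$, the leading exponent of $g(\theta,\cdot)$ is rational. A segment in $U'$ parallel to the $i$-th axis is uncountable, so it contains distinct points $\theta,\theta'$ with the same exponent. The integral of $\pm\partial_ig/g$ over the segment between them equals $|\log(g(\theta',\gamma)/g(\theta,\gamma))|$, which stays bounded. By Fatou's lemma the same integral tends to infinity, a contradiction. ∎
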